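# Reprise: The Exact Rate–Distortion Limit of Tensor-Parallel Communication in Wide Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor-parallel inference closes every block with an all-reduce, and recent systems use error feedback to shrink it to a few bits per value. How far such schemes are from the best possible has been unknown. We determine the limit for pre-normalization transformers with Gaussian weights as the width grows. For any fixed depth, number of GPUs and number of tokens, the least output error at a given bit budget is the value of an explicit log-determinant problem. The lower bound concerns the full nonlinear network and covers every protocol, with any number of rounds and unlimited computation. It is attained by Reprise, a protocol in which the GPUs recompute their shards and send corrections. We also determine the limit for protocols that evaluate each block once, and show that a form of error feedback attains it. The single pass costs at most half a bit per value and, for one token, at most a factor of 4. For one token in a deep network with depth-scaled blocks, both limits have closed asymptotic forms. The total communication is then independent of depth, and recomputation reduces it by the factor $\pi^2/4$.

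**Keywords:** Tensor parallelism, rate–distortion theory, communication complexity, error feedback, infinite-width networks.

## 1 Introduction

Under tensor parallelism, each GPU stores one shard of every attention and MLP block, and the partial outputs are added before the next block starts [2]. These additions lie on the critical path, so systems work has steadily lowered their precision [3, 4].

Xie, Xie, Lin and Toh [1] observed that the calls should be compressed jointly. All of them feed one residual stream, so a later call can cancel an earlier rounding error. Their collective, Echo, runs at 4 bits. Its analysis bounds the first-order output error independently of depth, under a noise model and an assumption on how the network amplifies noise. This leaves two questions. How many bits does a forward pass need? Is error feedback the right way to spend them?

An answer has to account for much more than quantizers. GPUs may skip synchronizations, run ahead on estimates, code several layers together, revisit old blocks, or exchange information about their weights. There is also no fixed source to compress, because what one GPU can compute depends on what the others have sent.

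We answer both questions for wide transformers with Gaussian weights. As far as the output error is concerned, any transcript is summarized by one small matrix per GPU, which records the publicly known part of that GPU's outputs. These matrices determine what each GPU can compute privately, and making private knowledge public has a log-determinant price.

The contributions are as follows.

1. The exact distortion–rate function of the forward pass over all interactive protocols, with a strong converse and a matching protocol (Theorem 1). The proof uses no noise model, linearization or stability assumption.
2. The exact distortion–rate function over one-pass protocols, a class that contains every replacement for the all-reduce. Error feedback is optimal in this class (Theorem 2).
3. Bounds on the gap between the two functions that hold for every depth and every block type (Theorem 3).
4. Sharp constants for deep networks, which show that no replacement for the all-reduce is optimal among all protocols (Theorem 4).

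The results concern the forward pass with Gaussian weights, and the width tends to infinity first. The optimal protocols use random codebooks of exponential size. We make no claim about trained checkpoints or running time.

## 2 Related Work

Three lines of work bear on this problem: compressed tensor parallelism, lossy source coding, and the analysis of wide random networks.

The first line designs particular schemes. Flash Communication and TACO quantize each call [3, 4]. Other methods synchronize only some channels or some blocks, and let the hidden states on different GPUs differ [5, 6]. Echo [1], the closest work, carries error feedback [7] across the calls of a pass. Error feedback across depth has also been analyzed for nonlinear residual networks on a single device, under Lipschitz bounds [8, 9]. These papers do not bound what an arbitrary communication protocol can achieve.

The second line studies fundamental limits. Interactive function computation has been characterized for functions applied sample by sample [10], including linear functions of Gaussian sources [11]. Ordentlich and Polyanskiy [12] found the distortion–rate function of a product of two separately encoded Gaussian matrices. Their budget is proportional to the number of matrix entries and there is no interaction, whereas ours is proportional to the width. De Andrade, Harell and Bajić [13] study learned codecs at a single cut between layers. The constants $2/\pi^2$ and $1/2$ in Theorem 4 come from noncausal and causal coding of the Wiener process [14, 15]. Half-bit bounds on the cost of causality are known for a given Gaussian source [16], and our determinant argument resembles one of Cover and Pombra [17].

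The third line supplies tools. Kernel limits of wide networks, including attention, are standard [18, 19], as is Gaussian conditioning [20]. State evolution has been used to allocate rates within a fixed distributed algorithm [21] and to prove optimality among first-order methods [22]. Our converse places no restriction on the algorithm. It adapts pinning and energy-increment arguments [23, 24] and uses Talagrand's transport inequality [25]. The quantizer is rejection sampling in the style of [26]. To our knowledge, no exact communication–distortion tradeoff was previously known for a sharded nonlinear network.

## 3 Problem Formulation

### 3.1 The sharded transformer

Fix $N$ sites, $P$ GPUs, $L$ tokens and a unit size $s$. A *shard* is a pair $e=(k,i)$ with $0\le k<N$ and $1\le i\le P$. It has $m$ units and weights $U_e\in\mathbb R^{ms\times d}$ and $W_e\in\mathbb R^{d\times ms}$. The hidden state $Z_k\in\mathbb R^{d\times L}$ evolves by

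$$
\Phi_e=\phi_e\big(U_e\,\mathrm n(Z_k)/\sqrt d\big),\qquad X_e=W_e\Phi_e/\sqrt m,\qquad Z_{k+1}=Z_k+\sum_i X_{k,i}. \tag{1}
$$

Here $\mathrm n$ rescales each nonzero column to Euclidean length $\sqrt d$. The map $\phi_e:\mathbb R^{s\times L}\to\mathbb R^{s\times L}$ acts on each of the $m$ row blocks. With zero padding, a unit can be a ReLU or SwiGLU neuron, or a softmax attention head with a causal mask and rotary positions.

Write $\langle X,Y\rangle=X^\top Y/d$, with $m$ in place of $d$ for feature matrices. We call $\langle X,X\rangle$ the Gram matrix of $X$ and put $\|X\|^2=\operatorname{tr}\langle X,X\rangle$.

**Assumption 1 (wide Gaussian network).** All weights are independent standard Gaussians. The width $d$ tends to infinity and $m/d$ tends to a positive constant. The input is deterministic, with $\langle Z_0,Z_0\rangle=C_0\succ0$ fixed. Each $\phi_e$ is continuous with polynomial growth, and its $L$ columns are linearly independent functions.

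### 3.2 Protocols and their rate

GPU $i$ knows $Z_0$ and its own weights $\theta_i=(U_{k,i},W_{k,i})_k$. The GPUs broadcast bits and may use public and private randomness. The transcript and the public randomness determine who speaks next, and they determine the output $\hat Z$. The error is $\|\hat Z-Z_N\|^2$.

A sequence of protocols has *rate* $R$ if it always sends at most $(R+o(1))d/\log2$ bits in total. Logarithms are natural. A $b$-bit all-reduce at every site corresponds to $R=bNPL\log2$. Our lower bounds also hold for point-to-point messages. The upper bounds transfer with a factor $P-1$, so for two GPUs the models agree.

A protocol is *one-pass* if it runs in stages $k=0,\dots,N-1$ of the following form. GPU $i$ receives $U_{k,i}$, chooses any $\Psi_{k,i}\in\mathbb R^{ms\times L}$ from what it has seen, and learns $W_{k,i}\Psi_{k,i}$. It has no other access to $W_{k,i}$. The GPUs then communicate arbitrarily. Any collective substituted for the all-reduce, with any internal state, gives a one-pass protocol. Echo is an example.

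## 4 Error Feedback with Recomputation

### 4.1 Evaluating a block on an estimate

Define covariances $C_k$ and kernels $\kappa_e$ recursively. Put $f_e(h)=\phi_e(h\operatorname{diag}(C_k)^{-1/2})$. For $0\preceq Q\preceq C_k$, let $h,\xi\in\mathbb R^{s\times L}$ have independent rows with laws $\mathcal N(0,Q)$ and $\mathcal N(0,C_k-Q)$. Set

$$
f_e^Q(h)=\mathbb E_\xi f_e(h+\xi),\qquad \kappa_e(Q)=\mathbb E\,f_e^Q(h)^\top f_e^Q(h),\qquad C_{k+1}=C_k+\sum_i\kappa_{k,i}(C_k).
$$

A GPU that knows a part of the hidden state with covariance $Q$ uses the smoothed map $f_e^Q$. It thereby computes a part of its output with covariance $\kappa_e(Q)$.

Let $Q\preceq Q'\preceq C_k$, and obtain $h'$ from $h$ by adding independent $\mathcal N(0,Q'-Q)$ rows. Then

$$
\mathbb E\big[f_e^{Q'}(h')\mid h\big]=f_e^Q(h). \tag{2}
$$

Hence $\kappa_e$ is increasing in the semidefinite order. It is also continuous. Gaussian smoothing is injective on continuous functions of polynomial growth, so Assumption 1 gives $\kappa_e(C_0)\succ0$.

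### 4.2 The Reprise protocol

Let $X_i=[X_{0,i},\dots,X_{N-1,i}]$ and $A_i^{\max}=\operatorname{diag}_k\kappa_{k,i}(C_k)$. A *state* is a tuple $G=(G_i)$ of $NL\times NL$ matrices with $0\preceq G_i\preceq A_i^{\max}$. The matrix $G_i$ stands for the Gram matrix of the public estimate of $X_i$.

Let $E_k$ be the $NL\times L$ matrix whose first $k$ blocks are the identity and whose other blocks vanish. Define, in order of increasing $k$,

$$
M_{k,i}=E_k^\top G_iE_k,\qquad Q_{k,i}=C_0+\sum_{l<k}A_{l,i}+\sum_{j\ne i}M_{k,j},\qquad A_{k,i}=\kappa_{k,i}(Q_{k,i}). \tag{3}
$$

By induction $C_0\preceq Q_{k,i}\preceq C_k$. The matrix $A_i(G)=\operatorname{diag}_kA_{k,i}$ describes what GPU $i$ can compute in state $G$. It is positive definite, continuous in $G$ and increasing in $G$. The error of the state is

$$
\operatorname{err}(G)=\operatorname{tr}\Big(C_N-C_0-\sum_iM_{N,i}\Big). \tag{4}
$$

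Publishing covariance $\Delta\succeq0$ while leaving $\Sigma\succ0$ unsent has the price

$$
\mathsf r(\Sigma,\Delta)=\tfrac12\log\frac{\det(\Sigma+\Delta)}{\det\Sigma}.
$$

Lemma 3 gives a quantizer $\mathsf Q_{\Sigma,\Delta}$ with this rate.

A *schedule* is a finite chain of states $0=G^0\preceq G^1\preceq\dots\preceq G^T$ with $G_i^{t+1}\prec A_i(G^t)$. Its cost is the sum in the following definition:

$$
\boxed{\;D(R)=\inf\Big\{\operatorname{err}(G^T):\ \sum_{t<T}\sum_i\mathsf r\big(A_i(G^t)-G_i^{t+1},\;G_i^{t+1}-G_i^t\big)\le R\Big\}\;} \tag{5}
$$

Reprise follows a schedule, starting from public estimates $\hat X_i^0=0$. In pass $t=0,\dots,T-1$, GPU $i$ runs through all its shards $e=(k,i)$ without communicating:

$$
\bar Z_e^t=Z_0+\sum_{l<k}\Big(\bar X^t_{l,i}+\sum_{j\ne i}\hat X^t_{l,j}\Big),\qquad \bar X_e^t=W_ef_e^{Q_e(G^t)}\big(U_e\bar Z_e^t/\sqrt d\big)/\sqrt m .
$$

It then broadcasts a correction, $\hat X_i^{t+1}=\hat X_i^t+\mathsf Q_{\Sigma,\Delta}(\bar X_i^t-\hat X_i^t)$, where $(\Sigma,\Delta)$ is the pair in (5). The output is $Z_0+\sum_e\hat X_e^T$.

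### 4.3 The one-pass protocol

A *plan* consists of $L\times L$ matrices $0=M_{0,i}\preceq\dots\preceq M_{N,i}$ with $M_{k,i}\prec B_{k,i}$ for $k\ge1$, where

$$
B_{0,i}=0,\qquad Q_{k,i}=C_0+B_{k,i}+\sum_{j\ne i}M_{k,j},\qquad B_{k+1,i}=B_{k,i}+\kappa_{k,i}(Q_{k,i}).
$$

Its error is the right side of (4), and its cost is

$$
\sum_{k<N}\sum_i\mathsf r\big(B_{k+1,i}-M_{k+1,i},\;M_{k+1,i}-M_{k,i}\big). \tag{6}
$$

Let $D_1(R)$ be the infimum of the error over plans of cost at most $R$.

In the corresponding protocol, GPU $i$ keeps the exact sum $Y_{k,i}$ of the outputs it has computed, and all GPUs keep estimates $\hat Y_{k,j}$. At site $k$, GPU $i$ evaluates its shard with $f_e^{Q_{k,i}}$ at $Z_0+Y_{k,i}+\sum_{j\ne i}\hat Y_{k,j}$. It then broadcasts the update

$$
\hat Y_{k+1,i}=\hat Y_{k,i}+\mathsf Q_{\Sigma,\Delta}(Y_{k+1,i}-\hat Y_{k,i}),
$$

with $(\Sigma,\Delta)$ as in (6). The quantizer's input is the new output plus the previous rounding error, so this is error feedback. The final output is $Z_0+\sum_i\hat Y_{N,i}$.

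## 5 Theoretical Guarantees

### 5.1 The exact limits

**Theorem 1 (all protocols).** Under Assumption 1, the following hold for every $R\ge0$.

(i) There are protocols of rate $R$ whose error tends to $D(R)$ in probability.

(ii) For every sequence of protocols of rate $R$ and every $\eta>0$,
$$\Pr\big[\|\hat Z-Z_N\|^2\le D(R)-\eta\big]\to0 .$$

**Theorem 2 (one pass).** Under Assumption 1, both statements hold for one-pass protocols with $D_1$ in place of $D$.

The main work is in part (ii). A transcript has $O(d)$ bits, while a weight matrix has order $d^2$ entries. The matrix therefore still acts as a fresh Gaussian on any uncertainty that is spread over many directions. We append $o(d)$ bits that make all relevant uncertainty spread, and deduce that the conditional means of an arbitrary protocol obey (3). A likelihood ratio then charges each change of state at the price in (5).

One difficulty is that the state can jump, since a few bits may unlock a long hash sent earlier. We show that during such a jump the public estimate gains almost nothing beyond what the owning GPU could already compute.

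### 5.2 The price of a single pass

Theorems 1 and 2 imply $D\le D_1$. In the other direction, the loss is bounded uniformly over architectures.

**Theorem 3 (gap).** For every $R\ge0$,
$$D_1\big(R+\tfrac12NPL\log2\big)\le D(R).$$
If $L=1$, then also $D_1(4R)\le D(R)$.

Thus error feedback at an average of $b+\frac12$ bits per value matches every protocol at $b$ bits, in the wide limit. The second bound is the stronger one at small fractions of a bit.

### 5.3 Depth-independent communication

Take $L=1$, $P\ge2$ and $C_0=1$. Let $\phi_e=\sqrt{\tau/(NP)}\,\phi$, where $\tau>0$ is fixed and $\mathbb E|\phi(\xi)|^2=1$ for a standard Gaussian $\xi$. This is the usual $1/\sqrt N$ scaling of output projections [2]. Let $\kappa(q)=\mathbb E\,\phi(\xi)\cdot\phi(\xi')$ for $q$-correlated standard Gaussians. Assume that $\chi=\kappa'(1)\in(0,\infty)$, and put

$$
\gamma=(P-1)\,\chi\,(1+\tau)^\chi\Big(\int_1^{1+\tau}x^{-(1+\chi)/2}\,dx\Big)^2 .
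$$

**Theorem 4 (deep networks).** As $R\to\infty$ and $R/N\to0$,

$$
D(R)=(1+o(1))\,\frac{2\gamma}{\pi^2R},\qquad D_1(R)=(1+o(1))\,\frac{\gamma}{2R}.
$$

For ReLU, $\chi=1$ and $\gamma=(P-1)(1+\tau)\log^2(1+\tau)$. The rate $R$ counts the whole pass, and neither leading term contains $N$. In this regime every replacement for the all-reduce needs asymptotically at least $\pi^2/4\approx2.47$ times as many bits as Reprise.

## 6 Conclusion

For wide Gaussian transformers, the cost of tensor parallelism is the cost of the cheapest schedule in (5). Error feedback across depth, the principle behind Echo, is optimal when each block is evaluated once, and it is within half a bit per value of the unrestricted optimum. Reaching that optimum in deep networks requires evaluating blocks again. The corresponding limits for trained weights and for the backward pass remain open.

## Appendix A: Complete Proofs

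We first collect notation and elementary bounds, and then prove the theorems in order.

### A.1 Notation and elementary bounds

Write $X\approx Y$ if $X-Y\to0$ in probability, in the norm $\|\cdot\|$ for tall matrices and entrywise for matrices of fixed size. We call $X,Y$ *orthogonal* if $\langle X,Y\rangle\approx0$. A matrix with $d$ independent $\mathcal N(0,\Sigma)$ rows has density $p_\Sigma$, where

$$
\log p_\Sigma(Y)=-\tfrac d2\big(\log\det(2\pi\Sigma)+\operatorname{tr}\Sigma^{-1}\langle Y,Y\rangle\big). \tag{7}
$$

The weights of site $k$ are independent of $Z_k$. Induction and the law of large numbers show that $Z_0$ and the $X_e$ are pairwise orthogonal, and that

$$
\langle Z_k,Z_k\rangle\approx C_k,\qquad\langle X_e,X_e\rangle\approx\langle\Phi_e,\Phi_e\rangle\approx\kappa_e(C_k). \tag{8}
$$

Because of the normalization, $\|\Phi_e\|$ and $\|X_e\|$ are bounded in every $L^p$. Relations $\approx$ among these matrices and their conditional means therefore hold in $L^2$ and survive conditional expectation.

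**Lemma 1 (cost).**

(a) If $\Omega\succeq0$ and $\Omega+J^\top\Sigma J\succ0$, then $\mathsf r(\Omega+J^\top\Sigma J,J^\top\Delta J)\le\mathsf r(\Sigma,\Delta)$.

(b) If $\Sigma'\succeq\lambda\Sigma$ with $0<\lambda\le1$, then $\mathsf r(\Sigma',\Delta)\le\mathsf r(\Sigma,\Delta)/\lambda$.

(c) A schedule ending at $G$ costs at least $\sum_i\mathsf r(A_i(G)-G_i,G_i)$.

(d) The function $D$ is Lipschitz.

*Proof.* For independent $v\sim\mathcal N(0,\Delta)$ and $\xi\sim\mathcal N(0,\Sigma)$, we have $\mathsf r=I(v;v+\xi)$. So (a) is data processing. Also $\mathsf r=\frac12\sum\log(1+x_j)$ over the eigenvalues of $\Sigma^{-1}\Delta$, and (b) follows from (a) and concavity. For (c), replace each $A_i(G^t)$ by $A_i(G)$ using (a), and telescope.

For (d), the inequality $x/(1+x)\le\log(1+x)$ gives $\Delta\preceq2\mathsf r\cdot(\Sigma+\Delta)$. Stop a schedule when cost $\epsilon$ remains, interpolating linearly within a step. The omitted increments of $G_i$ sum to at most $2\epsilon A_i^{\max}$, and err is affine. ∎

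**Lemma 2 (domination).** Let $M_{k,i}$ and $B'_{k,i}$ increase from $0$ in $k$. Suppose that $M_{k,i}\preceq\lambda B'_{k,i}$ for some $\lambda<1$, and that
$$B'_{k+1,i}-B'_{k,i}\preceq\kappa_{k,i}\Big(C_0+B'_{k,i}+\sum_{j\ne i}M_{k,j}\Big).$$
Then $M$ is a plan with $B\succeq B'$. If $B'_{k,i}\succ0$ for $k\ge1$, its cost is at most (6) evaluated with $B'$.

*Proof.* Monotonicity of $\kappa_e$ gives $B\succeq B'$ by induction. For $k\ge1$ we have $B_{k,i}\succ0$, so $M_{k,i}\prec B_{k,i}$. Lemma 1(a) gives the last claim. ∎

### A.2 The upper bounds in Theorems 1 and 2

**Lemma 3 (quantizer).** Suppose a GPU holds $S$ with Gram matrix $\approx\Sigma+\Delta$. At any rate above $\mathsf r=\mathsf r(\Sigma,\Delta)$ it can broadcast a matrix that, under a coupling, equals

$$
V=S(\Sigma+\Delta)^{-1}\Delta+\Xi\,\big(\Delta-\Delta(\Sigma+\Delta)^{-1}\Delta\big)^{1/2} \tag{9}
$$

with probability $1-o(1)$. Here $\Xi$ is a fresh standard Gaussian matrix. Moreover $\langle V,V\rangle\approx\langle S,V\rangle\approx\Delta$.

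*Proof.* The Gram relations follow from (9). Relative to independent $\mathcal N(0,\Delta)$ rows, the law of $V$ given $S$ has density $\rho(V)=p_\Sigma(S-V)/p_{\Sigma+\Delta}(S)$. By (7), $d^{-1}\log\rho(V)\approx\mathsf r$ under this law.

Draw $\lceil\exp((\mathsf r+2\epsilon)d)\rceil$ public codewords with $\mathcal N(0,\Delta)$ rows. Accept each with probability $\min\{1,\rho\exp(-(\mathsf r+\epsilon)d)\}$, and send the first accepted index. The truncation removes mass $o(1)$. So some word is accepted with probability $1-o(1)$, and its law is within $o(1)$ of (9) in expected total variation. ∎

Fix a schedule or a plan. By Lemma 3 we may use (9) as the quantizer. For the analysis, run the true network after the protocol.

Each weight matrix is applied a bounded number of times, to columns computed from $Z_0$, noise and earlier products. Orthonormalize these columns successively. Given the past, the matrix is still standard Gaussian on the orthogonal complement of the earlier columns, so each new direction has a fresh Gaussian image. All its products are linear combinations of these images. The law of large numbers, uniformly over bounded coefficients, gives three facts.

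- $Z_0$, the quantizer noises and the products with different $W_e$ are mutually orthogonal.
- $W_e/\sqrt m$ preserves Gram matrices asymptotically.
- Averages over units of continuous, polynomially bounded functions of the products with $U_e/\sqrt d$ converge to Gaussian expectations. The covariance is the limiting Gram matrix of the inputs.

Each $\hat X_i^t$ is a linear combination of $\bar X_i^0,\dots,\bar X_i^{t-1}$ and the noises of GPU $i$. Terms from different GPUs are therefore orthogonal.

*Reprise.* We claim that for $t\le u$,

$$
\langle\bar X_i^t,\bar X_i^u\rangle\approx A_i(G^t),\qquad\langle\hat X_i^t,\bar X_i^u\rangle\approx\langle\hat X_i^t,\hat X_i^u\rangle\approx G_i^t .
$$

For $u=0$ this follows from (3) by induction on $k$. Suppose it holds up to $u$. Then $\bar X_i^u-\hat X_i^u$ has Gram matrix $\approx A_i(G^u)-G_i^u$ and is orthogonal to every $\hat X_i^t$ with $t\le u$. By (9),
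$$\langle\hat X_i^t,\hat X_i^{u+1}\rangle\approx\langle\hat X_i^t,\bar X_i^u\rangle\approx G_i^t\qquad(t\le u+1).$$
Induction on $k$, using (2) and (3), gives $\langle\bar Z_e^t,\bar Z_e^{u+1}\rangle\approx Q_e(G^t)$ and $\langle\bar X_e^t,\bar X_e^{u+1}\rangle\approx A_e(G^t)$. Hence $\bar X_i^{u+1}-\bar X_i^u$ is orthogonal to all earlier passes, and so to all $\hat X_i^t$ with $t\le u+1$. This proves the claim.

Now consider the true network. Suppose that $X_{l,j}-\bar X_{l,j}^{T-1}$ is orthogonal to all passes for $l<k$. Then $\langle\bar Z_e^t,Z_k\rangle\approx Q_e(G^t)$, and (2) gives $\langle\bar X_e^t,X_e\rangle\approx A_e(G^t)$. This extends the supposition to $l=k$. It follows that $\langle\hat X_i^T,X_i\rangle\approx G_i^T$, so the error tends to $\operatorname{err}(G^T)$.

*One pass.* Put $Y^*_{k,i}=\sum_{l<k}X_{l,i}$. We claim that, at every index $(k,i)$,

$$
\langle Y,Y\rangle\approx\langle Y,Y^*\rangle\approx B,\qquad\langle\hat Y,\hat Y\rangle\approx\langle\hat Y,Y\rangle\approx\langle\hat Y,Y^*\rangle\approx M .
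$$

If this holds at $k$, the input of shard $(k,i)$ has limiting Gram matrix $Q_{k,i}$ and the same limiting inner product with $Z_k$. Then (2) gives the first relations at $k+1$, and (9) gives the second. So the error tends to that of the plan.

A diagonal sequence over nearly optimal schedules or plans, with $\epsilon\to0$, proves part (i) of both theorems. ∎

### A.3 What a transcript reveals

For the lower bounds we fix the protocol's randomness at a favorable value. The inputs that produce a given transcript $\Pi$ then form a product set, so **the $\theta_i$ are independent given $\Pi$**.

Call a random matrix $Y$ *spread over* a $\sigma$-field $\mathcal F$ if $\|\mathbb E[YY^\top\mid\mathcal F]\|_{\rm op}/d\approx0$. For matrices with boundedly many columns and bounded moments, each of the following is equivalent to this.

- $Y$ is orthogonal to every $\mathcal F$-measurable matrix whose norm is bounded in probability.
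- $Y$ is orthogonal to a copy $Y'$ drawn independently given $\mathcal F$.

For the first, test against the top eigenvector of $K=\mathbb E[YY^\top\mid\mathcal F]/d$. For the second, note that $\mathbb E[|\langle Y,Y'\rangle|_F^2\mid\mathcal F]=\operatorname{tr}K^2$ lies between $\|K\|_{\rm op}^2$ and $\|K\|_{\rm op}\operatorname{tr}K$.

Spreadness is preserved by sums, by perturbations $\approx0$ and by shrinking $\mathcal F$. It is preserved when $Y$ is replaced by $\mathbb E[Y\mid\mathcal F']$ with $\mathcal F'\supseteq\mathcal F$. It is also preserved when $\mathcal F$ is enlarged by variables conditionally independent of $Y$.

**Lemma 4 (pinning).** Let $Y_e$ be matrices with bounded moments, one for each shard $e=(k,i)$. Appending $o(d)$ bits to a protocol gives a transcript $\Pi$ for which every $\mathbb E[Y_e\mid\Pi,\theta_i]-\mathbb E[Y_e\mid\Pi]$ is spread over $\Pi$.

*Proof.* Given the current transcript $\Pi$, choose a shard $e=(k,i)$, a column $y$ of $Y_e$ and a vector $v$ with $\|v\|=1$. Choose them to maximize the conditional variance $\lambda$ of $\xi=\langle\mathbb E[y\mid\Pi,\theta_i],v\rangle$. GPU $i$ announces $\xi$, clipped to $[-d,d]$ and rounded to a multiple of $1/d$. This takes $O(\log d)$ bits and has mean-square error $o(1)$, uniformly over steps.

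For the new transcript $\Pi'$ we have $\langle\mathbb E[y\mid\Pi'],v\rangle=\mathbb E[\xi\mid\Pi']$. So the bounded potential $\sum_e\mathbb E\|\mathbb E[Y_e\mid\Pi]\|^2$ rises by at least $\mathbb E\lambda-o(1)$. Before one of the first $\lfloor\sqrt d\rfloor$ steps we must have $\mathbb E\lambda=o(1)$. Stop there. ∎

**Lemma 5 (fresh weights).** Let $S$ be a standard Gaussian matrix with $I(S;\mathcal F)=O(d)$. Let $\omega$ be independent of $S$ given $\mathcal F$. On an extension of the probability space there is a standard Gaussian $S^\circ$, independent of $(\mathcal F,\omega)$, with the following property. If $Y$ is a function of $(\mathcal F,\omega)$ that is spread over $\mathcal F$, then $SY/\sqrt d\approx S^\circ Y/\sqrt d$.

*Proof.* Talagrand's inequality [25] states that any law $\mu$ on Euclidean space can be coupled to the standard Gaussian law with mean squared distance at most twice their relative entropy $\mathrm{KL}(\mu\,\|\,\mathcal N(0,I))$. Apply it to the law of $S$ given $\mathcal F$, and draw $S^\circ$ given $(\mathcal F,S)$ with fresh randomness. Then $\mathbb E|S-S^\circ|_F^2=O(d)$, and $(S,S^\circ)$ is independent of $\omega$ given $\mathcal F$. Therefore
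$$\mathbb E\big[|(S-S^\circ)Y|_F^2\mid\mathcal F\big]\le\mathbb E\big[|S-S^\circ|_F^2\mid\mathcal F\big]\,\big\|\mathbb E[YY^\top\mid\mathcal F]\big\|_{\rm op}=o_{\mathbb P}(d^2).\qquad∎$$

**Lemma 6 (nonlinearity).** Let $e=(k,i)$. Suppose that $I(U_e;\mathcal F)=O(d)$ and that $Z_k$ is independent of $U_e$ given $\mathcal F$. Suppose that $\bar Z$ is $\mathcal F$-measurable with bounded moments and that $Z_k-\bar Z$ is spread over $\mathcal F$. Let $Q$ be the matrix nearest to $\langle\bar Z,\bar Z\rangle$ with $0\preceq Q\preceq C_k$.

Then $\bar\Phi=\mathbb E[\Phi_e\mid\mathcal F,U_e]$ has Gram matrix $\approx\kappa_e(Q)$, and $\Phi_e-\bar\Phi$ is spread over $(\mathcal F,U_e)$.

*Proof.* Draw copies $Z^1,\dots,Z^4$ of $Z_k$, independently given $(\mathcal F,U_e)$. By spreadness and (8), we have $Q\approx\langle\bar Z,\bar Z\rangle$, and the $Z^a-\bar Z$ are pairwise orthogonal with Gram matrix $\approx C_k-Q$. Lemma 5, with $\omega=(Z^a)_a$, gives
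$$h^a:=U_eZ^a/\sqrt d\approx u+v^a,\qquad u=U_e\bar Z/\sqrt d,\qquad v^a=U^\circ(Z^a-\bar Z)/\sqrt d .$$

Fix $\alpha,\beta\in\mathbb R^{s\times L}$. Write $\iota=\sqrt{-1}$ and $g_\Sigma(\alpha)=\exp(-\frac12\operatorname{tr}\alpha\Sigma\alpha^\top)$. For each unit $l$, put
$$\zeta_l=\exp\big(\iota\,\alpha\cdot v_l^1+\iota\,\beta\cdot v_l^2\big)-g_{C_k-Q}(\alpha)\,g_{C_k-Q}(\beta),$$
and define $\zeta'$ in the same way from $v^3,v^4$.

Given $(\mathcal F,\omega)$, the tuples $(v_l^1,\dots,v_l^4)$ are i.i.d. Gaussian, and their four components are asymptotically independent. Hence $m^{-1}\sum_l\zeta_l\overline{\zeta'_l}\approx0$. Given $(\mathcal F,U_e,U^\circ)$, the vectors $\zeta,\zeta'$ are i.i.d. and $u$ is fixed. So $\zeta$ is spread over this $\sigma$-field, and it is orthogonal to $(\exp(-\iota(\alpha+\beta)\cdot u_l))_l$. With $\nu(\alpha)=m^{-1}\sum_l\exp(\iota\,\alpha\cdot u_l)$, we obtain

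$$
\frac1m\sum_l\exp\big(\iota\,\alpha\cdot h_l^1+\iota\,\beta\cdot h_l^2\big)\approx\nu(\alpha+\beta)\,g_{C_k-Q}(\alpha)\,g_{C_k-Q}(\beta). \tag{10}
$$

The pair $(U_e,Z^1)$ has the law of $(U_e,Z_k)$. So at $\beta=0$ the left side is $\approx g_{C_k}(\alpha)$, which forces $\nu(\alpha)\approx g_Q(\alpha)$. The right side of (10) is therefore asymptotically the characteristic function of a Gaussian pair with covariances $C_k$ and cross-covariance $Q$.

All empirical moments of $h^1,h^2$ are bounded in probability. Approximation by trigonometric polynomials thus extends (10) to continuous test functions of polynomial growth. The normalizing factors converge by (8). Hence the features of the two copies satisfy $\langle\Phi^1,\Phi^2\rangle\approx\kappa_e(Q)$.

Averaging over either copy, or both, gives the same relation with $\bar\Phi$ in place of either factor, or both. In particular $\Phi^1-\bar\Phi$ and $\Phi^2-\bar\Phi$ are orthogonal, which is the claimed spreadness. ∎

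Call $\Pi$ *pinned* if it satisfies the conclusion of Lemma 4 for $Y_e=X_e$. For $e=(k,i)$, put $\mathcal F_i=\sigma(\Pi,\theta_i)$ and

$$
\bar\Phi_e=\mathbb E[\Phi_e\mid\mathcal F_i],\qquad\bar X_e=\mathbb E[X_e\mid\mathcal F_i],\qquad\hat X_e=\mathbb E[X_e\mid\Pi],\qquad\Gamma_i=\langle\hat X_i,\hat X_i\rangle .
$$

Given $\mathcal F_i$, the law of the other GPUs' weights depends only on $\Pi$. Hence **$\bar\Phi_e$ is a function of $\Pi$, $U_e$ and the earlier weights $\theta_{i,<k}$ of GPU $i$**, and $\bar X_e=W_e\bar\Phi_e/\sqrt m$. Functions of $\Gamma$ below are evaluated at the nearest state.

**Proposition 1 (state of a protocol).** Let $\Pi$ be pinned and have $O(d)$ bits.

(a) $X_e-\bar X_e$ and $\Phi_e-\bar\Phi_e$ are spread over $\mathcal F_i$, and $X_e-\hat X_e$ is spread over $\Pi$.

(b) $\Gamma$ is within $o_{\mathbb P}(1)$ of a state, $\langle\bar\Phi_e,\bar\Phi_e\rangle\approx A_e(\Gamma)$, and $\langle\bar X_i,\bar X_i\rangle\approx A_i(\Gamma)$.

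(c) Every function $\hat Z$ of $\Pi$ satisfies $\|\hat Z-Z_N\|^2\ge\operatorname{err}(\Gamma)-o_{\mathbb P}(1)$.

(d) Suppose $V$ belongs to a list of at most $\exp(\delta d)$ matrices in $\mathbb R^{d\times NL}$ determined by $\Pi$. Then $|\langle X_i-\bar X_i,V\rangle|_F\le(K\sqrt\delta+o_{\mathbb P}(1))\|V\|$, where $K$ depends only on the model.

*Proof.* Write $\tilde X_e=X_e-\bar X_e$ and $\tilde\Phi_e=\Phi_e-\bar\Phi_e$. We show by induction on the site that $\tilde X_e$ is spread over *every* $\mathcal F_j$. For $e=(k,i)$, let
$$\bar Z_e=Z_0+\sum_{l<k}\Big(\bar X_{l,i}+\sum_{j\ne i}\hat X_{l,j}\Big).$$
Then $Z_k-\bar Z_e$ is a sum of earlier terms $\tilde X_f$ and of terms $\bar X_{l,j}-\hat X_{l,j}$ with $j\ne i$. The former are spread over $\mathcal F_i$ by induction. The latter are spread over $\Pi$ by pinning and are independent of $\theta_i$ given $\Pi$, so they too are spread over $\mathcal F_i$.

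Apply Lemma 6 with $\mathcal F=\sigma(\Pi,\theta_{i,<k})$, for which $I(U_e;\mathcal F)\le H(\Pi)=O(d)$. The remaining weights of GPU $i$ are independent of $\Phi_e$ given $(\mathcal F,U_e)$. So $\tilde\Phi_e$ is spread over $\mathcal F_i$. Since $\|W_e\|_{\rm op}=O_{\mathbb P}(\sqrt m)$, so is $\tilde X_e=W_e\tilde\Phi_e/\sqrt m$.

Next apply Lemma 5 to $W_e$, with $\mathcal F=\sigma(\Pi,\theta_{i,<k},U_e)$ and $\omega=(\theta_j)_{j\ne i}$. It gives

$$
\tilde X_e\approx W^\circ\tilde\Phi_e/\sqrt m . \tag{11}
$$

Given $(\mathcal F,\omega)$, the right side has i.i.d. centered Gaussian rows. So $\tilde X_e$ is spread over $(\mathcal F,\omega)$, which contains every $\mathcal F_j$ with $j\ne i$. This completes the induction and proves (a).

(b) By (a) and (8), the Gram matrix of $X_i-\hat X_i$ is $\approx A_i^{\max}-\Gamma_i$. So $\Gamma$ is close to a state. By (11), $\tilde X_e$ and $\tilde\Phi_e$ have asymptotically equal Gram matrices. Subtracting from (8) gives $\langle\bar X_e,\bar X_e\rangle\approx\langle\bar\Phi_e,\bar\Phi_e\rangle$.

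Let $f\ne e$ be a shard at a site at most $k$. Then $X_f$ is determined by $(\mathcal F,\omega)$, so
$$0\approx\langle X_e,X_f\rangle\approx\langle\bar X_e,X_f\rangle\approx\langle\bar X_e,\bar X_f\rangle .$$
For shards $e,f$ on different GPUs, pinning then gives $0\approx\langle\bar X_e,\hat X_f\rangle\approx\langle\hat X_e,\hat X_f\rangle$. All these matrices are orthogonal to $Z_0$. Consequently
$$\langle\bar Z_e,\bar Z_e\rangle\approx C_0+\sum_{l<k}\langle\bar\Phi_{l,i},\bar\Phi_{l,i}\rangle+\sum_{j\ne i}E_k^\top\Gamma_jE_k .$$
Together with Lemma 6, this is the recursion (3).

(c) The difference between $Z_N$ and $Z_0+\sum_e\hat X_e$ is spread over $\Pi$. Its squared norm is $\approx\operatorname{err}(\Gamma)$ by the orthogonality just proved. Adding a $\Pi$-measurable matrix $V$ lowers that squared norm by at most the square of its component along $V/\|V\|$, which is $o_{\mathbb P}(1)$.

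(d) In (11), condition on $(\mathcal F,\omega)$, which fixes the list. For each normalized member $V$, the entries of $\langle W^\circ\tilde\Phi_e/\sqrt m,V\rangle$ are centered Gaussians of variance at most $\|\tilde\Phi_e\|^2/d$. We have $\|\tilde\Phi_e\|^2\le\operatorname{tr}\kappa_e(C_k)+o_{\mathbb P}(1)$, and a union bound finishes the proof. ∎

### A.4 The lower bound in Theorem 1

Suppose that, along a subsequence, deterministic protocols of rate $R$ have error at most $D(R)-\eta$ with probability bounded away from zero. Fix $\epsilon\in(0,1)$ and then a large integer $T$. Constants in $O(\cdot)$ depend only on $R$ and the model.

*Step 1: checkpoints.* Pad the transcript to its maximal length and cut it into $T$ nearly equal pieces. After each piece insert the messages of Lemma 4, which the original protocol ignores. Let $\Pi_t$ be the augmented transcript after $t$ pieces, and mark its conditional means with a superscript $t$. The empty transcript $\Pi_0$ is already pinned, because $\bar X_e^0$ is isotropic. It has $\hat X^0=0$.

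For $t\le u$, Proposition 1(a) shows that $\bar\Phi_e^u-\bar\Phi_e^t$ is spread over $\mathcal F_i^t$. It also shows that $\bar X_i^u-\hat X_i^t$ and $\hat X_i^u-\hat X_i^t$ are spread over $\Pi_t$. With part (b), this gives

$$
\langle\bar\Phi_e^t,\bar\Phi_e^u\rangle\approx A_e(\Gamma^t),\qquad\langle\hat X_i^t,\bar X_i^u\rangle\approx\langle\hat X_i^t,\hat X_i^u\rangle\approx\Gamma_i^t . \tag{12}
$$

Given $\Pi_{t-1}$, the matrix $\hat X_i^t$ takes at most $\exp((R+1)d/T)$ values. Also $\langle X_i,\hat X_i^t\rangle\approx\Gamma_i^t$. So part (d) gives

$$
\langle\bar X_i^{t-1},\hat X_i^t\rangle=\Gamma_i^t+O(T^{-1/2})+o_{\mathbb P}(1). \tag{13}
$$

*Step 2: fixing a transcript.* With probability $1-o(1)$, the tuple $(\Gamma^t)_t$ lies in a fixed bounded set. Cover this set by $o(d)$ cells of vanishing diameter, choose a cell by pigeonhole, and pass to a subsequence. We obtain states $G^t$ and events of probability at least $1/d$ on which the following hold uniformly:

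- $\Gamma^t\to G^t$;
- the $o_{\mathbb P}(1)$ terms in (12), (13) and Proposition 1(b,c) tend to zero;
- the error is at most $D(R)-\eta$.

By (12) the states increase from $G^0=0$. By part (c), $\operatorname{err}(G^T)\le D(R)-\eta$. Put $A_i^t=A_i(G^t)$ and $\Delta_{t,i}=G_i^t-G_i^{t-1}$.

By pigeonhole again, there is a transcript $\pi$ such that the part $\mathcal E$ of this event with $\Pi_T=\pi$ has

$$
\Pr[\mathcal E]\ge\exp(-(R+o(1))d). \tag{14}
$$

*Step 3: Gaussian form.* Substitute $\pi$ into all conditional means, and work under the unconditioned law of the weights. The $\hat X_i^t$ are now constants. Each $\bar\Phi_e^t$ is a fixed function of $(U_e,\theta_{i,<k})$, defined everywhere by integrating over the other GPUs' weights conditioned on the corresponding prefix of $\pi$.

Write $[\bar\Phi_e^0,\dots,\bar\Phi_e^T]/\sqrt m=O_e\hat K_e^{1/2}$, where $O_e$ has orthonormal columns and $\hat K_e$ is the joint Gram matrix. Revealing the sites in order shows that the matrices $\Xi_e=W_eO_e$ are independent standard Gaussians. Also $[\bar X_e^0,\dots,\bar X_e^T]=\Xi_e\hat K_e^{1/2}$.

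On $\mathcal E$ we have $\hat K_e\to K_e:=(A_e(G^{\min(t,u)}))_{t,u}$. By Gaussian tail bounds we may further restrict $\mathcal E$ so that all $\|\Xi_e\|$ are bounded, without affecting (14). Define
$$[Y_e^0,\dots,Y_e^T]=\Xi_eK_e^{1/2}+\sqrt\epsilon\,[\Xi_e',\dots,\Xi_e'],$$
with fresh standard Gaussians $\Xi'_e$. Concatenating over sites gives independent processes $(Y_i^t)_t$. Each has independent Gaussian increments and row covariance $A_i^t+\epsilon I$ at time $t$.

On $\mathcal E$, the matrix $Y_i^t$ equals $\bar X_i^t$ plus the fresh noise, up to $o(1)$. Restrict $\mathcal E$ to typical values of that noise, which again preserves (14). On $\mathcal E$ we then have

$$
\begin{aligned}
\operatorname{Gram}(Y_i^u-\hat X_i^t)&=A_i^u+\epsilon I-G_i^t+o(1)\qquad(u\ge t),\\
\operatorname{Gram}(Y_i^{t-1}-\hat X_i^t)&=A_i^{t-1}+\epsilon I-G_i^t+O(T^{-1/2})+o(1).
\end{aligned} \tag{15}
$$

The same computation without the noise shows that $A_i^t-G_i^t\succeq0$ and $A_i^{t-1}-G_i^t\succeq-O(T^{-1/2})I$.

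*Step 4: a likelihood ratio.* Call step $t$ a *jump* if $\sum_i\operatorname{tr}\Delta_{t,i}>T^{-1/4}$. There are $O(T^{1/4})$ jumps. Let $\sigma(t)=t-1$ at jumps and $\sigma(t)=t$ otherwise, so that $\sigma$ is nondecreasing. For large $T$, the matrices $\Sigma_{t,i}=A_i^{\sigma(t)}+\epsilon I-G_i^t$ are at least $\frac\epsilon2I$. Define

$$
\Lambda=\prod_i\prod_{t=1}^T\frac{p_{\Sigma_{t,i}}\big(Y_i^{\sigma(t)}-\hat X_i^t\big)}{p_{\Sigma_{t,i}+\Delta_{t,i}}\big(Y_i^{\sigma(t)}-\hat X_i^{t-1}\big)} .
$$

We claim that $\mathbb E\Lambda=1$. Fix $i$. Suppose that after weighting by the first $t-1$ factors, $Y_i^{\sigma(t)}$ has the density in the $t$-th denominator. This is true for $t=1$. The $t$-th factor replaces that density by the numerator. Adding the next independent increment, of covariance $A_i^{\sigma(t+1)}-A_i^{\sigma(t)}$, produces the next denominator. The claim follows by induction.

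On $\mathcal E$, use (7) and (15). The trace terms cancel up to $o(1)$, except for an error $O(T^{-1/2}/\epsilon)$ at each jump. Markov's inequality and (14) therefore give

$$
\sum_{t,i}\mathsf r(\Sigma_{t,i},\Delta_{t,i})\le R+O(T^{-1/4}/\epsilon).
$$

*Step 5: extracting a schedule.* Put $\Sigma'_{t,i}=A_i^{t-1}+\epsilon I-G_i^t$. At jumps this equals $\Sigma_{t,i}$. At other steps the difference tends to zero uniformly as $T\to\infty$, because $A$ is uniformly continuous on states. By Lemma 1(b), for large $T$ all $\Sigma'_{t,i}$ are positive definite and
$$\sum_{t,i}\mathsf r(\Sigma'_{t,i},\Delta_{t,i})\le R+\epsilon .$$

We have $\Sigma'_{1,i}+\Delta_{1,i}\succeq A_i(0)$ and $\Sigma'_{t+1,i}+\Delta_{t+1,i}\succeq\Sigma'_{t,i}$. Telescoping gives $\det\Sigma'_{t,i}\ge\exp(-2R-2)\det A_i(0)$. Since $\Sigma'_{t,i}\preceq A_i^{\max}+I$, it follows that $\Sigma'_{t,i}\succeq\lambda I$ for a constant $\lambda>0$ independent of $\epsilon$ and $T$.

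For $\epsilon<\lambda$ we get $A_i^{t-1}-G_i^t\succeq(1-\epsilon/\lambda)\Sigma'_{t,i}$. So $(G^t)$ is a schedule of cost at most $(R+\epsilon)/(1-\epsilon/\lambda)$ and error at most $D(R)-\eta$. Letting $\epsilon\to0$ contradicts Lemma 1(d). ∎

### A.5 The lower bound in Theorem 2

We may assume that $\Psi_e$ has orthonormal columns, since this only gives the GPU more information. Generating the weights stage by stage, we can write
$$W_e=\Xi_e\Psi_e^\top+W_e^\circ(I-\Psi_e\Psi_e^\top),$$
where all $U_e,\Xi_e,W_e^\circ$ are independent standard Gaussians. The protocol is an ordinary protocol on the independent inputs $(U_{k,i},\Xi_{k,i})_k$ and never sees $W^\circ$. Moreover
$$X_e=\Xi_e\Psi_e^\top\Phi_e/\sqrt m+X_e^\circ,$$
where $X_e^\circ$ is conditionally isotropic and hence spread over all the inputs.

After stage $k$, let GPU $i$ announce an $L\times L$ matrix $J_{k,i}$, defined below. Then apply Lemma 4 to the $\Xi_e$ revealed so far. Let $\Pi_k$ be the augmented transcript before stage $k$. Put $\hat\Xi_i^k=\mathbb E[\Xi_i\mid\Pi_k]$, with Gram matrix $\Gamma_i^k$. This Gram matrix is supported on the first $k$ blocks, and $\Xi_i-\hat\Xi_i^k$ is spread over $\Pi_k$.

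Suppose that $X_f\approx\Xi_fJ_f+X_f^\circ$ at all sites before $k$. For $e=(k,i)$, let $\mathcal F$ be generated by $\Pi_k$ and the earlier inputs of GPU $i$, and put
$$\bar Z=Z_0+\sum_{l<k}\Big(\Xi_{l,i}J_{l,i}+\sum_{j\ne i}\hat\Xi^k_{l,j}J_{l,j}\Big).$$
Then $Z_k-\bar Z$ is spread over $\mathcal F$, and $U_e$ is independent of $(\mathcal F,Z_k)$. So Lemma 6 applies. Since $\Psi_e$ is determined by $(\mathcal F,U_e)$, it gives $\Psi_e^\top\Phi_e/\sqrt m\approx\Psi_e^\top\bar\Phi/\sqrt m$. Let $J_e$ be the latter matrix, clipped and rounded to $O(\log d)$ bits. This continues the induction, and $J_e^\top J_e\preceq\kappa_e(Q)+o_{\mathbb P}(1)I$ with $Q\approx\langle\bar Z,\bar Z\rangle$.

Suppose the error is at most $D_1(R)-\eta$ with probability bounded away from zero. As in Step 2, pass to deterministic limits $J_e$ and $G_i^k$ of the $J_e$ and $\Gamma_i^k$. By spreadness, $G_i^k$ increases in $k$. Apply Step 4 with one factor per GPU, to $\Xi_i$ plus noise and $\hat\Xi_i^N$, and let $\epsilon\to0$. This gives $G_i^N\prec I$ and

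$$
-\tfrac12\sum_i\log\det(I-G_i^N)\le R. \tag{16}
$$

Let $\mathsf J_{k,i}$ be the $NL\times L$ stack of $J_{0,i},\dots,J_{k-1,i}$ and zero blocks. Put $B'_{k,i}=\mathsf J_{k,i}^\top\mathsf J_{k,i}$ and $M_{k,i}=\mathsf J_{k,i}^\top G_i^k\mathsf J_{k,i}$.

The matrices $Z_0$ and $\Xi_i$ are pairwise orthogonal. By conditional independence, this persists when any $\Xi_j$ is replaced by $\hat\Xi_j^k$. So the limiting Gram matrix of $\bar Z$ is $C_0+B'_{k,i}+\sum_{j\ne i}M_{k,j}$, and Lemma 2 shows that $M$ is a plan.

By Lemma 1(a), with $J=\mathsf J_{k+1,i}$ and $\Omega=B_{k+1,i}-B'_{k+1,i}$, step $(k,i)$ costs at most $\mathsf r(I-G_i^{k+1},G_i^{k+1}-G_i^k)$. These bounds telescope to (16). Finally, $Z_N-Z_0-\sum_e\hat\Xi_e^NJ_e$ is spread over $\Pi_N$. As in Proposition 1(c), the plan therefore has error at most $D_1(R)-\eta$. This is a contradiction. ∎

### A.6 Proof of Theorem 3

Let a schedule of cost at most $R$ end at $G$. Fix $i$ and drop it from the notation. Put $A=A_i(G)$, $\Sigma=A-G_i\succ0$ and $B'_k=\sum_{l<k}A_l$. Let $R_i=\frac12\log(\det A/\det\Sigma)$. By Lemma 1(c), $\sum_iR_i\le R$.

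By Lemma 2, it suffices to find an increasing sequence $M'_k$ with $M'_0=0$ and $M_k(G)\preceq M'_k\prec B'_k$ for $k\ge1$, and to bound (6) for $(B',M')$.

*The additive bound.* Let $y_1,\dots,y_N$ be a Gaussian walk with increment covariances $A_0,\dots,A_{N-1}$. Let $o_k$ be $y_k$ plus independent Gaussian noise of covariance $V_k=E_k^\top\Sigma E_k$. Let $M'_k$ be the covariance of the martingale $\mathbb E[y_k\mid o_{\le k}]$. Its error covariance is at most $V_k=B'_k-M_k(G)$, so $M'_k\succeq M_k(G)$.

With $K=\operatorname{Cov}(y)$ and $V=\operatorname{diag}_kV_k$, the cost is
$$\sum_kI(y_k;o_k\mid o_{<k})=I(y;o)=\tfrac12\log\frac{\det(K+V)}{\det V}.$$
The matrix $K'=(E_k^\top\Sigma E_l)_{k,l\ge1}$ has diagonal blocks $V_k$. It satisfies $K'\preceq K$ and $\det K/\det K'=\exp(2R_i)$. Lemma 1(a) and Fischer's determinant inequality give
$$\frac{\det(K+V)}{\det K}\le\frac{\det(K'+V)}{\det K'}\le\frac{2^{NL}\det V}{\det K'} .$$
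So the cost is at most $R_i+\frac12NL\log2$.

*The factor 4.* Let $L=1$, and choose vectors $g_k$ with $g_k\cdot g_l=(G_i)_{kl}$. Let $\mu$ be the piecewise linear curve on $[0,B'_N]$ with $\mu(B'_k)=\sum_{l<k}g_l$. Put $M(t)=|\mu(t)|^2$ and $V(t)=t-M(t)$.

We have $\det\Sigma/\det A=\det(I-\int\dot\mu\dot\mu^\top dt)$, and $\Sigma\succ0$ is equivalent to $\int\dot\mu\dot\mu^\top dt\prec I$. So both $R_i$ and the positivity of $\Sigma$ are unchanged when the increments $(A_k,g_k)$ are subdivided along the curve. In particular $V(t)>0$ for $t>0$.

For $x\sim\mathcal N(0,\Sigma)$,
$$\det\Sigma\le\prod_k\operatorname{Var}\Big(x_k\Bigm|\sum_{l<k}x_l\Big)=\prod_k\Big(A_k-|g_k|^2-\frac{(g_k\cdot\mu(B'_k))^2}{V(B'_k)}\Big),$$
where $0/0$ is read as $0$. Use $-\log(1-u)\ge u$ and refine the subdivision. Since $\dot M^2\le4M|\dot\mu|^2$, we obtain
$$2R_i\ge\int\Big(|\dot\mu|^2+\frac{\dot M^2}{4V}\Big)dt\ge\frac14\int\frac{t\,\dot M^2}{MV}\,dt .$$

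Let $M_*$ be the running maximum of $M$, and let $V_*=t-M_*$. Almost everywhere, either $\dot M_*=0$, or $M_*=M$ and $\dot M_*=\dot M$. So the last bound also holds for $M_*$.

We have $t\dot M_*^2/M_*\ge2\dot M_*-M_*/t$. Also $(\dot M_*-M_*/t)/V_*$ is the derivative of $\log(t/V_*)$, which is nonnegative and tends to $0$ as $t\to0$. Hence
$$8R_i\ge\int\frac{\dot M_*}{V_*}\,dt\ge\sum_k\log\frac{B'_{k+1}-M_*(B'_k)}{B'_{k+1}-M_*(B'_{k+1})}.$$
Thus $M'_k=M_*(B'_k)$ has cost at most $4R_i$. ∎

### A.7 Proof of Theorem 4

*Reduction to a weighted error.* Put $a=\tau/(NP)$, so that $C_k=1+kPa$ and $\kappa_{k,i}(Q)=a\kappa(Q/C_k)$. The Hermite expansion writes $\kappa$ as a power series with nonnegative coefficients. So $\psi(u)=1-\kappa(1-u)$ is concave and increasing on $[0,1]$. It satisfies $\psi(1)u\le\psi(u)\le\chi u$, with $\psi(1)>0$ and $\psi'(0)=\chi$.

Consider the endpoint of a schedule, or a plan with $A_{k,i}=B_{k+1,i}-B_{k,i}$. Define the unsent and the uncomputed variance by
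$$V_{k,i}=\sum_{l<k}A_{l,i}-M_{k,i},\qquad H_k=\sum_{l<k}\sum_i(a-A_{l,i}).$$
The error is $H_N+\sum_iV_{N,i}$, and

$$
H_{k+1}=H_k+a\sum_i\psi\Big(\frac{H_k+\sum_{j\ne i}V_{k,j}}{C_k}\Big). \tag{17}
$$

Let $w(x)=\frac{P-1}P\chi(1+\tau)^\chi x^{-1-\chi}$ and $\ell=\int_1^{1+\tau}\sqrt w$, so that $\gamma=P\ell^2$. Put
$$\mathcal W=Pa\sum_{k<N}\sum_iw(C_k)V_{k,i}.$$
Using $\psi(u)\le\chi u$ and solving the linear recursion gives $H_N\le(1+o(1))\mathcal W$.

For the lower bounds we may assume $H_N\to0$. Then (17) gives $\mathcal W\to0$. In both settings $V_{0,i}=0$ and $\sqrt{V_{k,i}}\le\sqrt{V_{l,i}}+\sqrt{(k-l)a}$ for $l<k$. For a schedule this follows from $0\prec A_i-G_i\preceq aI$, and for a plan from the monotonicity of $M$. Hence $\max V_{k,i}\to0$, and (17) yields

$$
A_{k,i}=(1-o(1))a\ \text{ uniformly},\qquad H_N=(1+o(1))\mathcal W. \tag{18}
$$

For the upper bounds it suffices to use cost $(1+o(1))R$, since $R$ can then be rescaled.

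*One pass.* Put $\beta=\ell/(2R)$ and $v_k=\beta/\sqrt{w(C_k)}$. Then $v_k$ increases, $a/v_k\to0$ uniformly, and $\sum_{k,i}a/v_k=(2+o(1))R$.

Choose $V_{k+1,i}=\min(V_{k,i}+A_{k,i},v_{k+1})$, and at the last site multiply this by $R^{-2}$. Step $(k,i)$ costs at most $a/(2v_k)$, plus $\log R$ at the last site. The total cost is at most $(1+o(1))R$. The error is at most $(1+o(1))P\beta\ell=(1+o(1))\gamma/(2R)$.

Conversely, take a plan of cost at most $R$. Add $\epsilon=R^{-2}$ to each first argument in (6), which lowers the cost, and telescope:
$$2R\ge\sum_{k,i}\log\Big(1+\frac{A_{k,i}}{V_{k,i}+\epsilon}\Big)-O(\log R).$$
The function $v\mapsto\log(1+A_{k,i}/v)$ is convex. By (18), its tangent at $v_k$ is at least $(2-o(1))a/v_k-av/v_k^2$. Summing gives $2R\ge(4-o(1))R-\mathcal W/(P\beta^2)$. Hence $\mathcal W\ge(1-o(1))\gamma/(2R)$.

*Spectral estimates.* For a state, $\mathcal W=\sum_i\operatorname{tr}\mathsf K(A_i-G_i)$, where $\mathsf K=Pa\sum_{k<N}w(C_k)E_kE_k^\top$. The eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $a\mathsf K$ are the critical values of
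$$Pa^2\sum_kw(C_k)y_k^2\Big/\sum_k(y_{k+1}-y_k)^2,\qquad y_0=0 .$$

Cut the sites into a fixed number of intervals and impose $y=0$ at their ends. This changes the eigenvalue counting function by at most that number. On an interval of $n_1$ sites with constant weight $w$, the eigenvalues are $Pa^2w/(4\sin^2(\pi j/(2n_1)))$. Bounding $w$ above and below on each interval, and then refining the intervals, gives
$$\mu_j=O(j^{-2}),\qquad\mu_j=(1+o(1))\frac{\ell^2}{P\pi^2j^2}\quad(j\to\infty,\ j/N\to0).$$
With $n=R/P$ and $\vartheta=\ell^2/(P\pi^2n^2)$, it follows that

$$
\sum_j\min(\mu_j,\vartheta)=(2+o(1))n\vartheta,\qquad\sum_j\log_+(\mu_j/\vartheta)=(2+o(1))n. \tag{19}
$$

We use reverse water-filling in the following form. Let $\Sigma_0\succ0$, and let $\nu_j$ be the eigenvalues of $\Sigma_0^{1/2}\mathsf K\Sigma_0^{1/2}$. Over $0\prec\Sigma\preceq\Sigma_0$, the quantity $\operatorname{tr}\mathsf K\Sigma+\vartheta\log(\det\Sigma_0/\det\Sigma)$ is minimized by a matrix with
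$$\operatorname{tr}\mathsf K\Sigma=\sum_j\min(\nu_j,\vartheta),\qquad\log\frac{\det\Sigma_0}{\det\Sigma}=\sum_j\log_+(\nu_j/\vartheta).$$
Indeed, after whitening and diagonalizing, Hadamard's inequality reduces the problem to scalars.

*All protocols, lower bound.* Take $\Sigma_0=A_i$. By (18), $\nu_j=(1-o(1))\mu_j$ uniformly. Lemma 1(c) and (19) give $\mathcal W+2\vartheta R\ge(4-o(1))Pn\vartheta$. Hence
$$\mathcal W\ge(2-o(1))\vartheta R=(1-o(1))\frac{2\gamma}{\pi^2R}.$$

*All protocols, upper bound.* We build a schedule while maintaining diagonal matrices $A'_i$ with $G_i\preceq A'_i\preceq A_i(G)$. Initially $G=A'=0$. Define $V',H',\mathcal W'$ with $A'$ in place of $A$. The error still equals $H'_N+\sum_iV'_{N,i}$.

Cut the sites into $n_0=\lceil R^{2/3}\rceil$ nearly equal intervals. A *sweep* processes them in order, as follows.

1. On the current interval, raise each $A'_{k,i}$ to $A_{k,i}(G)$. Let $\delta_i$ be the vector of these increases and $b_i$ its sum.
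2. If $b_i>0$, add $(1-1/n_0)\delta_i\delta_i^\top/b_i$ to $G_i$.

Before the addition, $\delta_i\delta_i^\top/b_i\preceq\operatorname{diag}(\delta_i)\preceq A'_i-G_i$. So this is a valid step of a schedule, it preserves the invariant, and it costs at most $\frac12\log n_0$ per GPU.

Processing an interval raises $V'_{k,i}$ by at most $b_i$ inside the interval and by $b_i/n_0$ after it. The sum of all $b_i$ in a sweep is at most the old value of $H'_N$. Moreover, the new $H'$ satisfies (17) with $\le$, where each $V'_{k,j}$ is taken just after operation 1 on the interval containing $k$. Therefore
$$H'_{N,\rm new}\le(1+o(1))\mathcal W'_{\rm old}+O(H'_{N,\rm old}/n_0).$$

The schedule has four phases.

1. A first sweep gives $H'_N=O(1/n_0)$ and $0\prec A'_i-G_i\preceq aI$.
2. One water-filling step starts from $\Sigma_0=A'_i-G_i$. Here $\nu_j\le\mu_j$. By (19) and Lemma 1(a), it costs at most $(1+o(1))R$ and leaves $\mathcal W'\le(2+o(1))\vartheta R$.
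3. A second sweep gives $H'_N\le(2+o(1))\vartheta R+O(R^{-4/3})$.
4. With $\Sigma=A'_i-G_i$, add $(1-R^{-2})\Sigma E_NE_N^\top\Sigma/(E_N^\top\Sigma E_N)$ to $G_i$. This multiplies $V'_{N,i}$ by $R^{-2}$ and costs at most $\log R$ per GPU.

The total cost is at most $(1+o(1))R$, and the error is at most $(1+o(1))\,2\gamma/(\pi^2R)$. ∎
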